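# Split cuts on linear extended formulations simulate semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite relaxations of 0-1 programs can be much stronger than every linear relaxation of comparable size. We show that this advantage disappears when the linear relaxation may be strengthened by polynomially many split cuts from 0-1 disjunctions. Consider a set of 0-1 points in $\mathbb{R}^n$ and any semidefinite relaxation of it with matrices of order $r$. We prove that there is a single linear formulation, of size polynomial in $n$, $r$ and $L$, in which every inequality with $L$-bit integer coefficients valid for the relaxation can be derived with polynomially many such cuts. This formulation uses additional 0-1 variables, and its construction is not algorithmic. For the Lasserre relaxation of any fixed degree, we give an explicit extended LP formulation whose additional variables are all continuous. In this case no restriction on the coefficients is needed, and cuts that match the Lasserre bound for a given objective can be computed in polynomial time. In particular, $O(n^6)$ cuts on the standard linearization of the maximum cut problem attain the Goemans–Williamson bound.

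## 1 Introduction

Extended formulations strengthen or shorten the linear description of an integer program by adding variables. Their limits are now well understood. Fiorini et al. [12] showed that the cut and traveling salesman polytopes have no compact extended formulations, and Braun et al. [7] showed that small linear programs cannot even approximate some small semidefinite programs. For the maximum cut problem, the semidefinite relaxation of Goemans and Williamson [15] has integrality gap below $1.139$. In contrast, Kothari, Meka and Raghavendra [20] proved that a linear relaxation with gap below $2-\varepsilon$ needs $2^{n^{\Omega(1)}}$ inequalities.

These bounds concern the formulation alone, whereas integer programming software goes on to add cutting planes. Bodur, Dash and Günlük [5] studied the combination through *extended LP formulations*, which project exactly onto the given LP relaxation and become useful only once cuts are added. They proved that every 0-1 mixed-integer set has such a formulation whose 0-1 split closure is integral. Their construction lists the vertices of the relaxation and can have exponential size. They asked for formulations that are easy to build and that make standard cuts more effective. In [6] they related this approach to linear lift-and-project operators.

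In this paper we show that compact linear formulations with 0-1 split cuts, which are the lift-and-project cuts of Balas, Ceria and Cornuéjols [4], are as strong as compact semidefinite formulations. Our main result (Theorem 5.3) applies to every semidefinite relaxation of a pure 0-1 set, with arbitrary real data. It gives one linear formulation, independent of the objective, in which each inequality with $L$-bit integer coefficients valid for the relaxation has a short derivation. The size of the formulation and the number of cuts are polynomial in the dimension, the order of the matrices and $L$. The formulation has additional 0-1 variables, and we only prove that it exists. When the semidefinite formulation is exact, every valid inequality has a short derivation (Corollary 5.4).

For the Lasserre hierarchy [21] we obtain more, and answer the question of [5] for pure 0-1 sets. We append to the LP relaxation one continuous variable for each monomial of degree at most $D$, with constraints that do not depend on the problem. For fixed $D$, polynomially many 0-1 split cuts on the original variables then imply any given inequality valid for the Lasserre relaxation of degree $D$ (Theorem 4.1). For a given objective, suitable cuts can be found in polynomial time (Theorem 4.2). These statements are exact and need no conditioning assumption, although sum-of-squares certificates over the 0-1 cube can require exponentially many bits [23]. Unlike those in [5], our cuts are added in sequence and have high rank.

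The closest earlier work is by Grigoriev, Hirsch and Pasechnik [16]. They derive $f(f-1)\ge 0$, for an integer affine function $f$, in a degree-three Lovász–Schrijver calculus. The size of their derivation is polynomial in the magnitudes of the coefficients, which would suffice for an approximate version of our maximum cut result. We need a dependence on the number of bits instead. Impagliazzo, Mouli and Pitassi [19] simulate sum-of-squares proofs in an algebraic system whose extension variables depend on the proof. It is also known that a few eigenvector inequalities reproduce a semidefinite bound under a constraint qualification; see [18]. Those inequalities are justified by semidefiniteness, whereas each of ours is checked by two linear programs. We credit the other tools where they are used.

## 2 Preliminaries

Throughout, $P\subseteq[0,1]^n$ is a polytope given by inequalities $g_1(x)\ge0,\dots,g_m(x)\ge0$ with integer coefficients, which include the bounds. We let $P^{IP}=P\cap\{0,1\}^n$ and $g_0=1$. For a polynomial $f$, we write $\|f\|$ for the sum of the absolute values of its coefficients, including the constant. Logarithms are to base two.

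### 2.1 Formulations and 0-1 split cuts

A polyhedron $Q$ is an *extended LP formulation* of $P$ if $\operatorname{proj}_x(Q)=P$. The variables $x$ are always 0-1 variables. The additional variables are continuous unless we say otherwise, and the bounds on all 0-1 variables are among the constraints of $Q$.

An inequality is a *0-1 split cut* for $Q$ if, for some 0-1 variable $z$, it is valid for both $Q\cap\{z=0\}$ and $Q\cap\{z=1\}$. A *derivation* of $G\ge0$ from $Q$ is a sequence $G_1\ge0,\dots,G_T\ge0$ with two properties:

- each $G_t\ge0$ is a 0-1 split cut for $Q\cap\{G_1\ge0,\dots,G_{t-1}\ge0\}$;
- $G\ge 0$ is valid for $Q\cap\{G_1\ge0,\dots,G_T\ge0\}$.

We call $T$ its *length*. A derivation from $Q$ is also a derivation from any polyhedron contained in $Q$, so derivations can be concatenated.

### 2.2 Linearized polynomials

We treat polynomials as functions on $\{0,1\}^n$, so products are always reduced using $x_i^2=x_i$. Write $x^S=\prod_{i\in S}x_i$. Given $D\ge2$, introduce a variable $y_S$ for each $S$ with $1\le|S|\le D$, where $y_{\{i\}}=x_i$. Replacing $x^S$ by $y_S$ turns a polynomial $p$ of degree at most $D$ into an affine function of $y$. When we say that $p\ge0$ is valid or is derived, we mean this *linear* inequality.

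A *term* is a product $x^I\prod_{j\in J}(1-x_j)$ with $I\cap J=\emptyset$, and its degree is $|I|+|J|$. The product of two terms is a term or zero. For $S=\{i_1,\dots,i_e\}$ we have

$$1-x^S=\sum_{v=1}^{e}x_{i_1}\cdots x_{i_{v-1}}(1-x_{i_v}),\tag{1}$$

which is a sum of terms of degree at most $|S|$. Define

$$M_D=\{y:\ \tau\ge0\text{ for all terms }\tau\text{ of degree at most }D\},\qquad Q_D(P)=\{y\in M_D:\ x\in P\}.$$

The set $M_D$ is the Sherali–Adams lift [26] of the cube, and $M_2$ is defined by the McCormick inequalities. For any $x\in P$, the choice $y_S=\prod_{i\in S}x_i$ gives a point of $Q_D(P)$. Therefore $Q_D(P)$ is an extended LP formulation of $P$. Apart from the cuts in Lemma 5.2, all our cuts come from the next observation.

**Lemma 2.1.** *Let $Q\subseteq M_D$, and let $p,p_0,p_1$ have degree at most $D$. Suppose that, for some $i$ and for $b=0,1$, the polynomials $p$ and $p_b$ agree at all 0-1 points with $x_i=b$. If $p_0\ge0$ and $p_1\ge0$ are valid for $Q$, then $p\ge0$ is a 0-1 split cut for $Q$.*

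*Proof.* Let $i\notin S$ and $|S|<D$. By (1), the inequalities

$$0\le x_ix^S\le x_i\qquad\text{and}\qquad 0\le(1-x_i)x^S\le1-x_i$$

are valid for $M_D$. Hence $y_{S\cup\{i\}}=b\,y_S$ on $M_D\cap\{x_i=b\}$, where $y_\emptyset=1$. On this face, each polynomial therefore has the same value as the one obtained from it by substituting $x_i=b$. The substitution gives the same result for $p$ and $p_b$, so $p\ge0$ is valid for $Q\cap\{x_i=b\}$. □

### 2.3 Semidefinite relaxations

A set $R\subseteq\mathbb{R}^n$ has a *semidefinite lift of size $r$* if $R=\pi(\mathcal{A}\cap\mathbb{S}^r_+)$. Here $\mathbb{S}^r_+$ is the cone of positive semidefinite $r\times r$ matrices, $\mathcal{A}$ is an affine space of symmetric matrices, and $\pi$ is an affine map. The data may be arbitrary real numbers.

We define $\operatorname{Las}_D(P)$ to be the set of vectors $y$ that satisfy, for $j=0,\dots,m$,

$$g_j\,\tau\ge0\quad\text{for all terms }\tau\text{ with }\deg g_j+\deg\tau\le D,\tag{2}$$

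$$g_j\,f^2\ge0\quad\text{for all real polynomials }f\text{ with }\deg g_j+2\deg f\le D.\tag{3}$$

Inequalities (3) say that the moment and localizing matrices are positive semidefinite, and they define the Lasserre relaxation of degree $D$. Including the Sherali–Adams inequalities (2) only makes our results stronger.

## 3 Deriving quadratic inequalities with 0-1 split cuts

If $f$ has integer coefficients, then $f(f-1)\ge0$ holds at every 0-1 point. For affine $f$, these are the hypermetric inequalities [10]. In this section we show that they have short derivations, and that they can be used both to round and to replace squares.

Let $f=c+\sum_{k=1}^Na_kh_k$, where the $h_k$ are distinct nonconstant monomials of degree at most $d$. We call $f$ *high* if $c+\sum_k\min(a_k,0)\ge1$, and *low* if $c+\sum_k\max(a_k,0)\le0$. By (1), if $f$ is high, then $f-1$ and $f$ are nonnegative combinations of terms of degree at most $d$. If $f$ is low, the same holds for $-f$ and $1-f$.

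The next lemma adapts a known construction of small decision diagrams for linear constraints, in which the coefficients are split into powers of two [1].

**Lemma 3.1.** *Let $f$ be as above, with integer coefficients and $\|f\|<2^L$. There is a sequence of integer polynomials $\varphi$, each of degree at most $d$ and with $\|\varphi\|\le\|f\|$, that ends with $f$ and has members of two kinds:*

*(i) at most $4N^2L+1$ leaves, each of which is high or low;*

*(ii) at most $2dN^2L$ inner members. For each of these there is an index $i$ such that it agrees with one earlier member when $x_i=0$, and with one earlier member when $x_i=1$.*

*Proof.* Expand each $|a_k|$ in binary, and list all nonzero digits in order of nonincreasing significance. This gives

$$f=c+\sum_{t=1}^{M}w_t\,h_{k(t)},\qquad M\le NL,$$

where $|w_1|\ge\dots\ge|w_M|$ are powers of two and $w_t$ has the sign of $a_{k(t)}$. Let $\rho_t=\sum_{t'\ge t}w_{t'}h_{k(t')}$, so that $\rho_{M+1}=0$.

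We generate polynomials of the form $\gamma+\rho_t$ in stages, starting with $c+\rho_1$ in stage 1. A polynomial that is high or low is a leaf. Any other polynomial $\gamma+\rho_t$ is called *open*, and we put its children $\gamma+\rho_{t+1}$ and $\gamma+w_t+\rho_{t+1}$ into stage $t+1$. Equal polynomials in a stage are identified. An integer constant is high or low, so nothing is open in stage $M+1$.

Suppose $|w_t|=2^j$. Every $\gamma$ in stage $t$ is congruent to $c$ modulo $2^j$, and $\|\rho_t\|<2^{j+1}N$. If $\gamma+\rho_t$ is open, then $\gamma$ lies in a fixed half-open interval of length $\|\rho_t\|$. Stage $t$ therefore has at most $2N$ open polynomials. In total there are at most $2N^2L$ open polynomials and at most $4N^2L+1$ leaves.

To connect an open polynomial $\gamma+\rho_t$ to its children, write $h_{k(t)}=x_{i_1}\cdots x_{i_e}$ and let

$$\varphi_v=\gamma+\rho_{t+1}+w_t\,x_{i_1}\cdots x_{i_v},\qquad v=0,\dots,e.$$

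Then $\varphi_0$ is the second child and $\varphi_e=\gamma+\rho_t$. For $v\ge1$, the polynomial $\varphi_v$ agrees with the first child when $x_{i_v}=0$, and with $\varphi_{v-1}$ when $x_{i_v}=1$. We take $\varphi_1,\dots,\varphi_e$ as inner members and list the stages in decreasing order of $t$. Every member has norm at most $|c|+\sum_t|w_t|=\|f\|$. □

**Lemma 3.2.** *Let $f$ be as in Lemma 3.1, and let $g$ be a polynomial with $\deg g+2d\le D$. Suppose that $Q\subseteq M_D$ and that $g\tau\ge0$ is valid for $Q$ for all terms $\tau$ of degree at most $2d$. Then $g\,f(f-1)\ge0$ has a derivation from $Q$ of length at most $2dN^2L$. Each cut has the form $g\,\varphi(\varphi-1)\ge0$, where $\varphi$ has integer coefficients and $\|\varphi\|\le\|f\|$.*

*Proof.* If $\varphi$ is a leaf in Lemma 3.1, then $\varphi(\varphi-1)=(-\varphi)(1-\varphi)$ is a nonnegative combination of terms of degree at most $2d$. Hence $g\,\varphi(\varphi-1)\ge0$ is already valid for $Q$. For the inner members, taken in order, this inequality is a 0-1 split cut by Lemma 2.1. The last member is $f$. □

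For $g=1$, the hypothesis on $g\tau$ holds automatically. Applying the lemma to $f$ and to $-f$ gives the linear inequalities $f^2\ge f$ and $f^2\ge-f$, and therefore $f^2\ge0$. We next use these inequalities to carry out a Chvátal–Gomory rounding step.

**Lemma 3.3.** *Let $Q\subseteq M_D$, and let $G$ be an integer affine function of $N\geq 1$ of the 0-1 variables with $\|G\|<2^L$. If $G\ge-1+1/k$ is valid for $Q$, where $k$ is a positive integer, then $G\ge0$ has a derivation from $Q$ of length $O(N^4L^2)$. The cuts have integer coefficients with $O(L+\log k)$ bits.*

*Proof.* Apply Lemma 3.1 to $f=G+1$, with $d=1$. For each member $\varphi$ of the sequence, let $e_\varphi=f-\varphi$. We derive

$$G+k\,e_\varphi^2\ge0\tag{4}$$

for all $\varphi$. For the last member we have $e_\varphi=0$, so this proves the claim.

For each leaf $\varphi$, first derive $e_\varphi^2\ge\pm e_\varphi$ by Lemma 3.2. There are $O(N^2L)$ leaves, and each takes $O(N^2L)$ cuts. If $\varphi$ is high, then $G=\varphi-1+e_\varphi\ge e_\varphi$ on $Q$, and (4) follows from $e_\varphi^2\ge-e_\varphi$ and $e_\varphi^2\ge0$. If $\varphi$ is low, then $e_\varphi\ge f\ge1/k$ on $Q$. In this case $k e_\varphi^2\ge k e_\varphi\ge1$, and (4) follows from $G\ge-1$. For the inner members, taken in order, (4) is a 0-1 split cut by Lemma 2.1. □

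The length in Lemma 3.2 grows with the size of the coefficients. To handle arbitrary squares, we express them through inequalities with small coefficients. The existence of such an expression also follows from known bounds on the facets of the hypermetric cone [2, 10]. We give an algorithmic proof, using the repeated Diophantine approximation of Frank and Tardos [13].

**Lemma 3.4.** *Let $h_0=1,h_1,\dots,h_N$ be the monomials of degree at most $d$, and let*

$$\Gamma=2^{(N+1)(N+2)/4}(2N+2)^{N+1}+1.$$

*For every real polynomial $f$ of degree at most $d$, the square $f^2$ is a nonnegative combination of at most $(N+1)(N+3)$ polynomials $\ell(\ell-1)$. Each $\ell$ has degree at most $d$ and integer coefficients of absolute value at most $\Gamma$. If $f$ is rational, the combination can be computed in time polynomial in $N$ and the encoding length of $f$.*

*Proof.* Write $f=\sum_{k=0}^Na_kh_k$. We use induction on the number of nonzero coefficients, the case $f=0$ being trivial. Scale $f$ so that $\max_k|a_k|=1$. By Dirichlet's theorem, there are integers $1\le q\le\Gamma-1$ and $b_k$ such that $\delta_k=qa_k-b_k$ satisfies $|\delta_k|\le1/(2N+2)$ for all $k$. Note that $|b_k|\le q$, and that $\delta_k=0$ whenever $a_k\in\{0,1,-1\}$.

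Let $\ell=\sum_kb_kh_k$ and $e=\sum_k\delta_kh_k$. Choose $\sigma_k\in\{-1,1\}$ with $\delta_k=\sigma_k|\delta_k|$. As $qf=\ell+e$,

$$q^2f^2=e^2+\Big(1-2\sum_k|\delta_k|\Big)\ell^2+\sum_k2|\delta_k|\,(\ell^2+\sigma_k\ell h_k),$$

and all multipliers are nonnegative. Write $\psi(v)=v(v-1)$. Using $h_k^2=h_k$, we have

$$2\ell^2=\psi(\ell)+\psi(-\ell),\qquad 2(\ell^2+\sigma_k\ell h_k)=\psi(\sigma_k\ell+h_k)+\psi(-\sigma_k\ell).$$

This uses at most $N+3$ polynomials of the required form. As $e$ has fewer nonzero coefficients than $f$, induction applies to $e^2$.

For rational $f$, suitable $q$ and $b$ can be found in polynomial time [17, Theorem 5.3.19]. If $Aa$ is an integer vector for a positive integer $A$, then $A\delta$ is an integer vector of smaller maximum norm. The inputs to the at most $N+1$ steps therefore do not grow. □

## 4 An extended LP formulation for the Lasserre relaxation

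We now apply these lemmas to $Q_D(P)$. All splits in this section are on the original variables $x_1,\dots,x_n$.

**Theorem 4.1.** *Every linear inequality valid for $\operatorname{Las}_D(P)$ has a derivation from $Q_D(P)$ of length at most*

$$m(2n+1)^{D-1}+O\big(D(n+1)^{3D}\big).$$

*The encoding length of each cut is polynomial in $(n+1)^D$ and the encoding length of $P$, regardless of the inequality being derived.*

*Proof.* We first derive (2), by induction on the degree of the term. The polynomial $g_j\tau x_i$ agrees with $0$ when $x_i=0$ and with $g_j\tau$ when $x_i=1$. A symmetric statement holds for $g_j\tau(1-x_i)$. By Lemma 2.1, each inequality in (2) takes at most one cut, and those with $j=0$ take none. This accounts for at most $m(2n+1)^{D-1}$ cuts.

Let $N\le(n+1)^{D/2}$ be the number of nonconstant monomials of degree at most $D/2$, and let $\Gamma$ be as in Lemma 3.4. Let $\Lambda$ be the polytope defined by (2) and

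$$g_j\,\ell(\ell-1)\ge0,\tag{5}$$

where $0\le j\le m$ and $\ell$ ranges over the integer polynomials with $\deg g_j+2\deg\ell\le D$ and coefficients of absolute value at most $\Gamma$. By Lemma 3.4, these finitely many inequalities imply (3). Hence

$$\Lambda\subseteq\operatorname{Las}_D(P).$$

An inequality valid for $\operatorname{Las}_D(P)$ is therefore valid for $\Lambda$. There are fewer than $(n+1)^D$ variables, so by Helly's theorem it is implied by at most $(n+1)^D$ constraints of $\Lambda$. As $\log\Gamma=O(N^2)$, Lemma 3.2 derives each constraint (5) with $O(DN^4)$ cuts of the stated encoding length. □

The polytope $\Lambda$ also lets us find the cuts without computing the value of the semidefinite program. We take the maximum over an empty set to be $-\infty$.

**Theorem 4.2.** *Fix $D$. Given $P$ and a rational objective $c$, one can compute in polynomial time a sequence of cuts as in Theorem 4.1 such that the resulting polytope $Q'\subseteq Q_D(P)$ satisfies*

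$$\max\{c^Ty:y\in Q'\}\le\max\{c^Ty:y\in\operatorname{Las}_D(P)\}.$$

*Proof.* See the appendix. □

### 4.1 The maximum cut problem

Given nonnegative edge weights $w$ on a graph with $n$ nodes, the standard linearization of the maximum cut problem maximizes

$$\sum_{ij\in E}w_{ij}(x_i+x_j-2y_{ij})$$

subject to the McCormick inequalities on the edges. Adding the variables and inequalities for the non-edges gives $M_2$, which is an extended LP formulation of this relaxation.

Let $s_i=1-2x_i$. At any point of $\operatorname{Las}_2([0,1]^n)$, the linearized products $s_is_j$ form a positive semidefinite matrix with unit diagonal. The objective equals $\sum_{ij\in E}w_{ij}(1-s_is_j)/2$. Theorem 4.2 and [15] therefore give the following.

**Corollary 4.3.** *For every graph with nonnegative rational weights, one can compute in polynomial time a sequence of $O(n^6)$ 0-1 split cuts for $M_2$ after which the LP bound is at most the Goemans–Williamson bound. In particular, it is at most $1/0.878$ times the weight of a maximum cut.*

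### 4.2 The clique-coloring system

The additional variables in Theorem 4.1 cannot be omitted. Consider 0-1 variables $u_{ia}$, $v_i$ and $e_{ij}$, for nodes $i<j$ in $\{1,\dots,\nu\}$ and colors $a=1,\dots,k-1$, subject to

$$u_{ia}+u_{ja}+e_{ij}\le2,\qquad\sum_au_{ia}\ge1,\qquad v_i+v_j\le1+e_{ij},\qquad\sum_iv_i\ge k.$$

Let $k=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$, and let $n$ be the number of variables. Gläser and Pfetsch [14, Theorem 5] show that every branch-and-bound proof of infeasibility, with general disjunctions, has size $2^{\Omega(n^{1/6-\varepsilon})}$. Exponential bounds are also known for clique-coloring systems with split cuts [9] and with semidefinite Lovász–Schrijver cuts [27]. All of these bounds are in the original space.

On the other hand, $\operatorname{Las}_5$ is empty for this system, by an argument that goes back to [16]. Multiplying the first and third inequalities by $\mu=u_{ia}u_{ja}v_iv_j$ and adding them gives $\mu\le0$. For $s_a=\sum_iv_iu_{ia}$, we then have $0\le(1-s_a)^2\le1-s_a$. Multiplying the second inequality by $v_i$ gives $\sum_as_a\ge\sum_iv_i\ge k$, a contradiction. By Theorem 4.1, polynomially many 0-1 split cuts prove infeasibility in the extended LP formulation $Q_5(P)$.

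## 5 General semidefinite formulations

A general semidefinite lift has no polynomial structure. Its data may also be irrational or badly conditioned. We will encode an approximate square root of the matrix variable in binary, derive the resulting sums of squares, and remove the error by rounding. Discretized factorizations and simplices of maximum volume were used in the counting arguments of Rothvoss [25] and of Briët, Dadush and Pokutta [8].

We need two more lemmas. The first gives a small linear system that bounds all approximation errors at once.

**Lemma 5.1.** *Let $Z\subseteq\{0,1\}^\nu$ be nonempty. There is a polytope $T(Z)\supseteq Z$, defined by $O(\nu)$ constraints of encoding length polynomial in $\nu$, with the following property. If an affine function $E$ satisfies $|E|\le\varepsilon$ on $Z$, then $|E|\le(\nu+1)\varepsilon$ on $T(Z)$.*

*Proof.* Choose $z^0,\dots,z^k\in Z$ that span a simplex of maximum volume in the affine hull of $Z$. Let $\lambda_0,\dots,\lambda_k$ be the corresponding barycentric coordinates. Replacing $z^i$ by $z\in Z$ multiplies the volume by $|\lambda_i(z)|$, so $|\lambda_i(z)|\le1$. Define

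$$T(Z)=\{z\in\operatorname{aff}(Z):\ -1\le\lambda_i(z)\le1,\ i=0,\dots,k\}.$$

The encoding lengths are polynomial by Cramer's rule. The last claim follows from $E(z)=\sum_i\lambda_i(z)E(z^i)$. □

The second lemma shows that any formulation can be recovered from an extended LP formulation of $P$ with $n$ cuts. It uses the idea of [5, Section 3], where additional variables record which coordinates are fractional, but it does not need the vertices of $P$.

**Lemma 5.2.** *Let $Q$ be a rational polyhedron in variables $(x,w)$ that contains a pre-image of every point of $P^{IP}$. Then $P$ has an extended LP formulation $Q^+$ in variables $(x,w,t)$, with $t\in\mathbb{R}^n$, such that:*

*(i) $Q^+$ has at most $m+3n$ more inequalities than $Q$, and its encoding length is polynomial in those of $P$ and $Q$;*

*(ii) the inequalities $t_i\le0$ are 0-1 split cuts for $Q^+$, and adding them gives $\{(x,w,0):(x,w)\in Q,\ x\in P\}$.*

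*Proof.* Let $q_j(x,w)\ge0$ be the inequalities of $Q$ other than the bounds on its 0-1 variables, where an equation counts as two inequalities. Define $Q^+$ by these bounds and

$$x\in P,\qquad0\le t_i\le x_i,\qquad t_i\le1-x_i,\qquad q_j(x,w)+K\sum_it_i\ge0.$$

Here $K=\Delta\max_j\|q_j\|$, and $\Delta$ is an upper bound of polynomial encoding length on the denominators of the vertices of $P$. Claims (i) and (ii) are immediate.

An integral vertex of $P$ has a pre-image in $Q^+$ with $t=0$. A fractional vertex has the pre-image with $w=0$ and $t_i=\min(x_i,1-x_i)$, because then $\sum_it_i\ge1/\Delta$. By convexity, $\operatorname{proj}_x(Q^+)=P$. □

We can now prove the main result.

**Theorem 5.3.** *Let $X\subseteq\{0,1\}^n$ have at least two points, and let $R\supseteq X$ have a semidefinite lift of size $r$. Let $L$ be a positive integer and $s=n+L+\lceil\log r\rceil$. There is a rational polytope $Q$ with $O(r^4s^2)$ variables and constraints, and with encoding length polynomial in $r$ and $s$, that has the following properties.*

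*(i) The 0-1 variables of $Q$ are $x$ and $O(r^2s)$ additional variables $u$. Every point of $X$ has a pre-image in $Q$ in which $u$ is integral.*

*(ii) Let $G$ be an integer affine function of $x$ with $\|G\|<2^L$. If $G\ge0$ is valid for $R$, then it has a derivation from $Q$ of length $O(r^4s^3+n^4L^2)$. The cuts have integer coefficients with $O(s)$ bits.*

*(iii) More generally, let $H_1,\dots,H_k$ be affine functions of $x$ that are nonnegative on $X$. Then (ii) holds with $R$ and $Q$ replaced by their intersections with $\{H_1\ge0,\dots,H_k\ge0\}$.*

*If $X=P^{IP}$, then $Q$ can be replaced by an extended LP formulation of $P$ with the same 0-1 variables, at the cost stated in Lemma 5.2 and $n$ more cuts.*

*Proof.* We first normalize the lift $R=\pi(\mathcal{A}\cap\mathbb{S}^r_+)$. For each $x\in X$, choose $Y_x\in\mathcal{A}\cap\mathbb{S}^r_+$ with $\pi(Y_x)=x$. Write the average of these matrices as $UU^T$, where $U$ has full column rank. As $0\preceq Y_x\preceq|X|\,UU^T$, each $Y_x$ equals $UY'_xU^T$ for a positive semidefinite $Y'_x$, and the $Y'_x$ have average $I$.

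Substituting $Y=UY'U^T$ in the lift does not increase $r$, and it replaces $R$ by a subset that still contains $X$. We may therefore assume that

$$\frac1{|X|}\sum_{x\in X}Y_x=I.\tag{6}$$

In particular, $I\in\mathcal{A}$ and $Y_x\preceq2^nI$.

We next construct $Q$. Let $B=r2^{n+L}$, and let $p$ be a positive integer to be chosen below. The matrix $V_x=Y_x^{1/2}$ has Frobenius norm $\|V_x\|_F\le B$. Let $W_x$ be an integer matrix whose entries differ from those of $2^pV_x$ by at most one. With $\kappa=p+\lceil\log B\rceil+2$, the entries of $W_x$ are less than $2^\kappa$ in absolute value. Introduce 0-1 variables $u_{ijt}$ and the matrix $W(u)$ with entries

$$W(u)_{ij}=-2^\kappa+\sum_{t=0}^{\kappa}2^tu_{ijt}.$$

For each $x\in X$ there is a 0-1 vector $u(x)$ with $W(u(x))=W_x$. The total number of 0-1 variables is $N=n+r^2(\kappa+1)$. As $\log B=O(s)$, we can choose $p=O(s)$ such that

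$$15B^42^{-p}(N^2+1)\le\tfrac12.\tag{7}$$

Form $M_2$ over the variables $(x,u)$. It lies in a space of dimension at most $N^2$. Let $Z$ be the set of 0-1 points of $M_2$ that correspond to the pairs $(x,u(x))$ with $x\in X$, and define

$$Q=M_2\cap T(Z).$$

This polytope has the stated size and satisfies (i). It does not depend on $G$ or on the functions $H_t$.

We now prove (iii), which contains (ii) as the case $k=0$. Consider the polyhedron $\{Y\in\mathcal{A}:H_t(\pi(Y))\ge0\text{ for all }t\}$. By (6), it contains the positive definite matrix $I$. The function $G\circ\pi$ is nonnegative on its intersection with $\mathbb{S}^r_+$. By Fenchel duality for a polyhedron that meets the interior of a cone [24, Theorem 31.1], followed by Farkas' lemma, there are $A\succeq0$, $\lambda\ge0$ and $\gamma\ge0$ with

$$G(\pi(Y))=\langle A,Y\rangle+\sum_t\lambda_tH_t(\pi(Y))+\gamma\qquad\text{for all }Y\in\mathcal{A}.\tag{8}$$

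Averaging (8) over the matrices $Y_x$ and using (6) gives $\operatorname{tr}A<2^L$. Hence $F=A^{1/2}$ satisfies $\|F\|_F\le B$. Also, $\langle A,Y_x\rangle=\|FV_x\|_F^2$.

Let $C$ be an integer matrix whose entries differ from those of $2^pF$ by at most one. Put $F'=2^{-p}C$ and $V'_x=2^{-p}W_x$. These are within $B2^{-p}$ of $F$ and $V_x$, respectively, in Frobenius norm. Therefore

$$\|F'V'_x-FV_x\|_F\le3B^22^{-p}\qquad\text{and}\qquad\|F'V'_x\|_F+\|FV_x\|_F\le5B^2.\tag{9}$$

Let $f_{ij}(u)$ be the entries of $CW(u)$, and consider the quadratic polynomial

$$E=G-\gamma-\sum_t\lambda_tH_t-2^{-4p}\sum_{i,j}f_{ij}^2.$$

By (8), its value at the point of $Z$ corresponding to $x$ is $\|FV_x\|_F^2-\|F'V'_x\|_F^2$. By (9), this is at most $15B^42^{-p}$ in absolute value. Lemma 5.1 and (7) now show that the linear inequality $E\ge-1/2$ is valid for $Q$. Consequently,

$$G\ge2^{-4p}\sum_{i,j}f_{ij}^2-\tfrac12\tag{10}$$

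is valid for $Q\cap\{H_1\ge0,\dots,H_k\ge0\}$.

Each $f_{ij}$ is an integer affine function of at most $r(\kappa+1)$ variables, with $\log\|f_{ij}\|=O(s)$. Applying Lemma 3.2 to $f_{ij}$ and $-f_{ij}$ derives $f_{ij}^2\ge0$ with $O(r^2s^3)$ cuts. After doing so for all $r^2$ pairs, (10) implies $G\ge-1/2$. Lemma 3.3 then derives $G\ge0$ with $O(n^4L^2)$ further cuts.

The last assertion of the theorem follows from Lemma 5.2. □

Part (iii) and Lemma 3.3 show that the simulation persists when Chvátal–Gomory cuts are added to the semidefinite relaxation. Each such cut takes polynomially many 0-1 split cuts, provided it is obtained by dividing and rounding a valid integer inequality of norm less than $2^L$. For exact lifts, the parameter $L$ can be removed.

**Corollary 5.4.** *Let $X\subseteq\{0,1\}^n$, and suppose that $\operatorname{conv}(X)$ has a semidefinite lift of size $r$. Then $X$ is the projection of a 0-1 mixed-integer linear set, of encoding length polynomial in $n$ and $r$, in which every inequality valid for $X$ has a derivation of length polynomial in $n$ and $r$.*

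*Proof.* The claim is trivial if $|X|\le1$. Otherwise, by Cramer's rule, $\operatorname{conv}(X)$ is described by integer inequalities of norm less than $2^L$ for some $L=O(n\log(n+1))$. Every valid inequality is implied by at most $n+1$ of them. Apply Theorem 5.3 with $R=\operatorname{conv}(X)$. Split cuts remove no point with integral 0-1 variables, so every such point of $Q$ projects into $\operatorname{conv}(X)\cap\{0,1\}^n=X$. □

### 5.1 The perfect matching polytope

Linear formulations with cuts can be much smaller than semidefinite ones. Let $P$ be defined by the degree equations and the bounds for perfect matchings in the complete graph on $\nu$ nodes. By Edmonds' theorem [11], the integer hull is obtained by adding, for every odd set $U$,

$$G_U=\frac{|U|-1}{2}-x(E[U])\ge0.$$

As $G_U\ge-1/2$ is valid for $P$, Lemma 3.3 derives each of these inequalities from $Q_2(P)$. Hence every valid inequality has a derivation of polynomial length. A recent preprint [22] shows that every semidefinite lift of this polytope has size $2^{\Omega(\nu)}$. Given that result, the converse of Corollary 5.4 fails by an exponential margin.

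### 5.2 Limitations

In general, the number of cuts in Theorems 4.1 and 5.3 cannot be made subpolynomial. Let $Q$ be a polytope with $\sigma$ inequalities and $N$ 0-1 variables that is a formulation of the maximum cut problem on $n$ nodes. Suppose that, for every nonnegative objective, at most $T\le N$ cuts give a bound within a factor less than $2-\varepsilon$.

These cuts split on at most $T$ variables. They are therefore valid for the convex hull of the $2^T$ faces of $Q$ obtained by fixing some set of $T$ variables. Describe each such hull by the formulation of Balas [3], and intersect over all sets of $T$ variables. The result is a linear relaxation with at most $(2N)^T(\sigma+1)$ inequalities and gap less than $2-\varepsilon$. By [20, Corollary 1.3], such a relaxation has size at least $2^{n^{c}}$ for some $c=c(\varepsilon)>0$. If $\sigma$ and $N$ are polynomial in $n$, then $T=n^{\Omega(1)}$.

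## 6 Concluding remarks

We showed that, for pure 0-1 sets and inequalities of bounded encoding length, a compact semidefinite relaxation can be replaced by a compact linear formulation and polynomially many 0-1 split cuts. For the Lasserre relaxations, the formulation is an explicit extended LP formulation and the cuts can be computed efficiently. The polynomials in our bounds are large, and we do not claim that the usual rules for selecting violated cuts would find these derivations.

Two restrictions in Theorem 5.3 remain. We do not know whether the additional 0-1 variables can be avoided for every semidefinite lift, as they can for the Lasserre hierarchy. We also do not know whether the dependence on $L$ can be removed when the relaxation is not exact.

## Appendix

### Proof of Theorem 4.2

We may assume that $c$ is integral. Let $z^*$ be the maximum of $c^Ty$ over $\operatorname{Las}_D(P)$, and let $\Lambda$ be the polytope in the proof of Theorem 4.1. By a *subsystem* we mean (2) together with some of the inequalities (5). Its *value* is the maximum of $c^Ty$ subject to these constraints.

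It suffices to find a subsystem of polynomial size with value at most $z^*$. A basic dual solution, or a basic certificate of infeasibility, then selects at most $(n+1)^D$ of its inequalities (5). Their derivations can be written down in polynomial time by Lemmas 3.1 and 3.2.

Consider the following procedure for a rational point $y$. First check (2). Then test the moment and localizing matrices for positive semidefiniteness by Gaussian elimination. If a test fails, we obtain $j$ and a rational $f$ for which $g_jf^2$ is negative at $y$, and Lemma 3.4 yields a violated inequality (5). In polynomial time, the procedure thus either returns a violated constraint of $\Lambda$ or *accepts* $y$. An accepted point lies in $\operatorname{Las}_D(P)$.

The constraints of $\Lambda$ have polynomial encoding length, independent of the points queried. For such polyhedra, nonemptiness can be decided in polynomial time from a separation oracle [17, Theorem 6.4.1]. Given a rational $\beta$, run this algorithm on $\Lambda\cap\{c^Ty\ge\beta\}$, checking $c^Ty\ge\beta$ first and then calling our procedure. Stop if a point is accepted. There are two possible outcomes.

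(a) A point is accepted, or the algorithm returns a point of the polytope. Then $z^*\ge\beta$.

(b) No point is accepted, and the algorithm reports that the polytope is empty. The same run is then a valid run for the polyhedron defined by the returned inequalities, so that polyhedron is empty too. We obtain a subsystem of polynomial size with value less than $\beta$.

By Cramer's rule, there is an integer $\Delta$ of polynomial encoding length such that every finite value of a subsystem is a fraction with denominator at most $\Delta$. Also, $|c^Ty|\le\|c\|_1$ on $M_D$.

First test $\beta=-\|c\|_1$. In outcome (b) the subsystem is infeasible, and we are done. Otherwise, binary search finds a number $\beta\le z^*$ and a subsystem with value $z<\beta+\Delta^{-2}$. If $z\le\beta$, we are done. If not, run one more test with threshold $z$. In outcome (a), we have $z\le z^*$. In outcome (b), we get a subsystem with value $z'<z$. Two distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so

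$$z'\le z-\Delta^{-2}<\beta\le z^*.$$

In either case we have the required subsystem. □
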